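# Who caused Y when backward models exist? An exact noise condition for identifying causal parents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider identifying the parents of a target $Y$ from one observational distribution when only $Y$ is assumed to have additive noise. Schur, Saengkyongam and Peters solve this problem under a 'no-backward' condition, which forbids every additive-noise representation of $Y$ that uses a descendant. We prove identifiability without this condition and without exceptional parameter values.

Suppose that the mechanism of $Y$ is non-flat in each parent, and that the conditional densities of its children are holomorphic in the value of $Y$ on a horizontal strip. Then the parents are identifiable in all such models **if and only if** the noise of $Y$ has no positive density that is holomorphic on the same strip. All other mechanisms are arbitrary, any non-parent may be hidden, and faithfulness is not needed. In particular, children that receive $Y$ through arbitrarily small Gaussian noise may process it in any measurable way, and the parents are identified under uniform, Laplace, logistic or Student noise.

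For Gaussian noise we give a second criterion. It is valid whenever the no-backward theorem is, and also when children with Gaussian noise depend on $Y$ at rate $o(\sqrt y)$. This rate is sharp.

## 1 Introduction and Related Work

Many causal questions concern one response, and ask which variables enter its mechanism. Schur, Saengkyongam and Peters [9] answer this question with Independent Risk Minimization (`IndRM`). Their rule keeps the sets whose regression residual is independent of the regressors, and then minimizes residual variance and size. It returns $\mathrm{PA}(Y)$ if no set containing a descendant of $Y$ has an independent residual [9, Theorem 3.3]. They justify this condition for almost every parameter of suitable finite-dimensional analytic families. For a given model it can fail: `IndRM` misses the parent even in a linear non-Gaussian chain (Example 1). This paper gives conditions on $Y$ and its children under which backward models may exist but can always be recognized.

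Classical results for additive noise constrain every equation of the system [5, 7, 11], and the exceptional bivariate cases are classified in [13]. Recent score-based results allow hidden variables but require additive equations for all observed ones [6]. Ordering by conditional risk requires a linear model with a common noise law [10]. Bodik and Chavez-Demoulin [1] initiated the target-local approach. Their Proposition 1 excludes sets containing children when the whole system is an identifiable additive-noise model, and they also give a necessary condition based on the endpoints of supports.

Our first criterion compares singularities. The noise of $Y$ leaves a singularity in the conditional density of $Y$, possibly at a complex point. Parents move it, whereas holomorphic children cannot. The lemma behind this is related to de Bruijn's theorem on functions with analytic differences [3], but has to allow for zeros and poles of the multipliers. We know of no earlier result of this kind for parent identification.

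Our second criterion adapts identification at infinity [4]. The closest work is by Wang and Miao [12], who identify the effect of an endogenous exposure from extreme quantiles, given a light-tailed error and a bounded density ratio. We apply this idea to descendants, allow unbounded ratios, and find the rate at which identification fails.

**Contributions.**

1. We extend [9, Theorem 3.3] to models that violate the no-backward condition (Theorem 3.5). The new assumptions involve only $Y$ and its children, and the conclusion holds for every model that satisfies them.
2. For holomorphic children, we characterize exactly the noise laws that identify $\mathrm{PA}(Y)$ (Theorem 3.7).
3. For Gaussian noise, we show that the growth condition on the children is sharp (Proposition 3.8).

## 2 SCM with Additive Noise in Y

**Setting 1.** *An acyclic structural causal model (SCM) over $(V_1,\dots,V_d,Y)$ has jointly independent noises, arbitrary measurable assignments for the $V_j$, and*
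$$Y:=f(\mathrm{PA}(Y))+\epsilon,\qquad \epsilon\sim Q,\quad \mathbb E[\epsilon]=0,\quad \mathbb E[Y^2]<\infty .$$
*We observe $Y$ and a candidate set $\mathcal S\supseteq\mathrm{PA}(Y)$. All other variables may be hidden. The mechanism is minimal: if $S\subseteq\mathcal S$ is independent of $\epsilon$ and $f(\mathrm{PA}(Y))$ is almost surely a function of $S$, then $\mathrm{PA}(Y)\subseteq S$.*

Following [9], we identify a set with its random vector and write
$$m_S=\mathbb E[Y\mid S],\qquad r_S=Y-m_S,\qquad \mathcal R=\{S\subseteq\mathcal S: r_S\perp\!\!\!\perp S\}.$$
We also put $\Delta_S=f(\mathrm{PA}(Y))-m_S$, so that $r_S=\epsilon+\Delta_S$, and $\mathcal U=\bigcup_{S\in\mathcal R}S$.

The hypotheses of [9, Theorem 3.3] imply Setting 1. Indeed, a set $S$ as in the minimality condition lies in $\mathcal R$ and has residual $\epsilon$. It then contains no descendant, and [9, Lemma 3.2] gives $\mathrm{PA}(Y)\subseteq S$.

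Call a function $g(S)$ *non-flat* if, for every $Z\in S$, its conditional law given $\mathcal S\setminus\{Z\}$ is almost surely absolutely continuous. This holds if $\mathcal S$ has a joint density and $g$ is $C^1$ with almost everywhere nonzero partial derivatives. For example, $g$ may be any real analytic function that depends on each argument. A non-flat $f$ is minimal.

Fix $b\in(0,\infty]$ and let
$$\Omega=\{z\in\mathbb C:|\operatorname{Im}z|<b\},\qquad \mathcal H=\{L\text{ holomorphic on }\Omega: L>0\text{ on }\mathbb R\}.$$
A real random variable $R$ is *holomorphically coupled* to a random vector $U$ if there are weights $L_u\in\mathcal H$, measurable in $u$, such that
$$\mathbb P(R\in de\mid U=u)=L_u(e)\,\mathbb P(R\in de)\quad\text{for almost every }u .$$
Independence is the case $L_u\equiv1$.

Finally, let $K_S(t)=\log\mathbb E[e^{tr_S}]$. We call $T$ *lighter* than $S$ if $K_T$ is finite on $(0,\infty)$ and $\liminf_{t\to\infty}\{K_S(t)-K_T(t)\}/t>0$.

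**Definition 2.1.** *Let*
$$\mathcal R_{\rm hol}=\{S\in\mathcal R: m_S\text{ is non-flat and }r_S\text{ is holomorphically coupled to }\mathcal U\},$$
$$\mathcal R_{\rm tail}=\{S\in\mathcal R:\text{no }T\in\mathcal R\text{ is lighter than }S\}.$$
*An* `IndRM`*-set within a family $\mathcal F\subseteq\mathcal R$ is a set of smallest size among the minimizers of $\mathbb E[r_S^2]$ over $\mathcal F$.*

Both families are determined by the observed distribution. The rule of [9] is the case $\mathcal F=\mathcal R$.

## 3 Identifiability

Some restriction on the descendants is unavoidable. If $D$ is drawn from the conditional law of $\mathrm{PA}(Y)$ given $Y$, then exchanging $D$ and $\mathrm{PA}(Y)$ leaves their joint law with $Y$ unchanged. The restriction used in [9] is the following.

**Assumption 1** (No backward model). *No $S\in\mathcal R$ contains a descendant of $Y$.*

Our first lemma is the argument of [9], with one added observation about tails.

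**Lemma 3.1.** *In Setting 1, $\mathrm{PA}(Y)\in\mathcal R$ and $r_{\mathrm{PA}(Y)}=\epsilon$. Under Assumption 1, we have $\epsilon\perp\!\!\!\perp\mathcal U$ and $\mathrm{PA}(Y)\in\mathcal R_{\rm tail}$, and $\mathrm{PA}(Y)$ is the unique* `IndRM`*-set within every subfamily of $\mathcal R$ that contains it.*

We offer two alternatives to Assumption 1. For a child $C$ of $Y$, observed or hidden, let $Z_C$ be its other parents. Both alternatives require that the assignment of $C$, evaluated at $Z_C=v$ and $Y=y$, has a density $k_C(c\mid v,y)$ with respect to a fixed $\sigma$-finite measure $dc$.

**Assumption 2** (Holomorphic children). *For every child $C$ and all $(c,v)$, the function $k_C(c\mid v,\cdot)$ is identically zero or belongs to $\mathcal H$. For every compact $K\subset\Omega$,*
$$\sup_v\ \sup_{y\in K}\int|k_C(c\mid v,y)|\,dc<\infty .$$

**Assumption 3** (Light noise and slowly responding children). *As $t\to\infty$, $\log\mathbb E[e^{t\epsilon}]=O(t^2)$. For every child $C$ and all $(c,v)$, the function $k_C(c\mid v,\cdot)$ is identically zero or satisfies*
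$$\inf_{y\ge y_0}e^{\delta y}k_C(c\mid v,y)>0\qquad\text{for all }\delta>0,\ y_0\in\mathbb R .$$

Assumption 2 survives arbitrary downstream mechanisms and the marginalization of hidden variables.

**Lemma 3.2** (Holomorphic coupling). *Under Setting 1 and Assumption 2, $\epsilon$ is holomorphically coupled to $\mathcal U$, with weights that satisfy $\mathbb P(L_{\mathcal U}(z)\ne0)>0$ for every $z\in\Omega$.*

The next lemma is the main step. It assumes no regularity of the law of $\epsilon$.

**Lemma 3.3** (Rigidity). *Let $\epsilon$ and $\epsilon+\Delta(U)$ both be holomorphically coupled to a random vector $U$. Suppose that $\Delta(U)$ has a Lebesgue density, and that the weights of $\epsilon$ satisfy $\mathbb P(L_U(z)\neq0)>0$ for every $z\in\Omega$. Then $\epsilon$ has a density in $\mathcal H$.*

**Lemma 3.4** (Tail comparison). *Under Setting 1 and Assumption 3, $\mathrm{PA}(Y)$ is lighter than every $S\in\mathcal R$ with $\mathbb P(r_S\ne\epsilon)>0$.*

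The lemmas are proved in Appendix A. Together they give our main result.

**Theorem 3.5** (Identifiability of $\mathrm{PA}(Y)$). *Assume Setting 1.*

*(i) Let $f$ be non-flat. Suppose that Assumption 1 holds, or that Assumption 2 holds and $Q$ has no density in $\mathcal H$. Then $\mathrm{PA}(Y)$ is the unique* `IndRM`*-set within $\mathcal R_{\rm hol}$. In the second case, $\mathcal R_{\rm hol}=\{\mathrm{PA}(Y)\}$.*

*(ii) Suppose that Assumption 1 or Assumption 3 holds. Then $\mathrm{PA}(Y)$ is the unique* `IndRM`*-set within $\mathcal R_{\rm tail}$.*

*Proof.* Under Assumption 1, both parts follow from Lemma 3.1.

(i) Under Assumption 2, Lemma 3.2 gives $\mathrm{PA}(Y)\in\mathcal R_{\rm hol}$. Suppose that $S\ne\mathrm{PA}(Y)$ also lies in $\mathcal R_{\rm hol}$, and take a variable $Z$ in exactly one of the two sets. Given $\mathcal S\setminus\{Z\}$, one of $f(\mathrm{PA}(Y))$ and $m_S$ is constant and the other is absolutely continuous. Hence $\Delta_S$, which is a function of $\mathcal U$, has a density. By Lemma 3.3, $Q$ has a density in $\mathcal H$, a contradiction.

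(ii) Under Assumption 3, Lemma 3.4 gives $\mathcal R_{\rm tail}=\{S\in\mathcal R:r_S=\epsilon\}$. These sets have equal risk, and each contains $\mathrm{PA}(Y)$ by minimality. □

Part (ii) covers every model covered by [9, Theorem 3.3]. Part (i) covers every such model with non-flat $f$.

### 3.1 Validity of Assumptions 2 and 3

Consider a child $C:=h(Y,Z_C)+\sigma N$ with $N$ standard Gaussian. If $h(\cdot,v)$ is holomorphic on $\Omega$, then
$$\int|k_C(c\mid v,y)|\,dc=\exp\{(\operatorname{Im}h(y,v))^2/(2\sigma^2)\}.$$
Assumption 2 therefore holds if $\operatorname{Im}h(y,v)$ is locally bounded in $y$, uniformly in $v$. With $b=\infty$, this covers finite Gaussian RBF expansions and polynomials in $y$ whose coefficients are bounded in $v$. With small $b$, it covers one-hidden-layer tanh networks. Linear children with logistic, Student or Gumbel noise also satisfy Assumption 2 for small $b$.

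Since children may be hidden, we obtain a result with no regularity condition on any mechanism other than $f$.

**Corollary 3.6** (Arbitrary mechanisms behind a Gaussian blur). *Assume Setting 1 with $f$ non-flat. Suppose that every child of $Y$ has the form*
$$C:=g_C(Y+\sigma_CN_C,\ Z_C,\ U_C),$$
*where $g_C$ is measurable, $\sigma_C>0$, and $N_C$ is standard Gaussian and independent of the noise $U_C$. If $Q$ has no strictly positive entire density, then $\mathcal R_{\rm hol}=\{\mathrm{PA}(Y)\}$ for $b=\infty$.*

*Proof.* Add the variables $Y+\sigma_CN_C$ as hidden nodes. They become the only children of $Y$ and satisfy Assumption 2 with $b=\infty$. Apply Theorem 3.5(i). □

The noise condition holds for every $b$ if $Q$ has an atom, does not have full support, or has a density with a kink. This includes uniform, Laplace, exponential, gamma, log-normal and discrete noise. For $b=\infty$ it also holds for logistic and Student noise, whose densities have complex singularities.

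Gaussian noise for $Y$ is treated by Assumption 3. For the Gaussian child above, that assumption holds if each $h(\cdot,v)$ is locally bounded and is $o(\sqrt y)$ as $y\to\infty$. If the child has Student noise instead, any polynomial growth of $h$ is allowed. Neither case requires smoothness or uniformity in $v$.

Each part of Theorem 3.5 applies to models on which `IndRM` is wrong.

**Example 1** (A linear non-Gaussian chain). Let $\Gamma\sim\mathrm{Gamma}(2,1)$, $B\sim\mathrm{Unif}(0,1)$ and $E\sim\mathrm{Exp}(1)$ be independent. Put $\epsilon=1+\log B$ and
$$X:=\log\Gamma,\qquad Y:=X-1+\epsilon,\qquad D:=Y-\log E .$$
Then $e^Y=\Gamma B\sim\mathrm{Exp}(1)$. Hence $e^Y+E\sim\mathrm{Gamma}(2,1)$ is independent of $e^D=e^Y/E$, and
$$Y=-\log(1+e^{-D})+\log(e^Y+E)$$
is a backward model, of a type known from [13]. Its residual variance is $\pi^2/6-1<1=\operatorname{Var}(\epsilon)$, so `IndRM` does not return $\{X\}$.

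However, $k_D(d\mid y)=\exp(y-d-e^{y-d})$ satisfies $\int|k_D(d\mid y)|\,dd=1/\cos(\operatorname{Im}y)$ for $|\operatorname{Im}y|<\pi/2$. Since $\epsilon\le1$, Theorem 3.5(i) applies with $b=\pi/2$.

**Example 2** (A Gaussian target). Let $X$ have density $p_X(x)=e^{-2|x|}$, and let $Y:=X+\epsilon$, where $\epsilon$ has the standard Gaussian density $\varphi$. Draw $D$ from the conditional law of $\epsilon$ given $Y$. Then $Y-D$ is independent of $D$ and has variance $1/2$, so `IndRM` again misses $\{X\}$.

The density $k_D(d\mid y)=\varphi(d)p_X(y-d)/p_Y(y)$ is at least $\varphi(d)e^{-2|d|}/\mathbb E[e^{2|\epsilon|}]$ for all $y$. Thus Theorem 3.5(ii) applies.

### 3.2 Sharpness

Let $\mathcal M_b$ be the class of SCMs that satisfy Setting 1 and Assumption 2 and have non-flat $f$. Call a centered law $Q$ with finite variance *identifying* if the following holds: whenever two members of $\mathcal M_b$ induce the same law of $(Y,\mathcal S)$ and one has noise law $Q$, they have the same parents of $Y$.

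**Theorem 3.7** (Exact noise condition). *For every $b\in(0,\infty]$, the law $Q$ is identifying if and only if it has no density in $\mathcal H$. If it has such a density, there are two fully observed SCMs in $\mathcal M_b$ over $(X,D,Y)$, both with noise law $Q$, that have the same distribution and parent sets $\{X\}$ and $\{D\}$.*

The condition in Theorem 3.5(i) is therefore necessary for any method, not just for ours. The next result concerns the growth rate and non-flatness.

**Proposition 3.8.** *In each of the following classes, two SCMs satisfying Setting 1 have the same observed distribution and different parents of $Y$.*

*(i) For any given $c>0$: $\epsilon$ is standard Gaussian, and the only child of $Y$ is $h(Y)+N$, with $N$ standard Gaussian and $|h(y)|\le c\sqrt{|y|}$.*

*(ii) For any given $b<\infty$: Assumption 2 holds and $Q$ has no density in $\mathcal H$, but $f$ need not be non-flat.*

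## 4 Discussion and Future Work

Backward additive-noise models need not prevent identification of $\mathrm{PA}(Y)$. With holomorphic children and a non-flat target mechanism, the only obstruction is a positive noise density that is as regular as the children.

Our results concern populations, and we give no estimator for either screen. The choice between Assumptions 2 and 3, and the value of $b$, are modelling decisions. The converse in Theorem 3.7 uses general holomorphic children. We do not know exactly which positive entire densities prevent identification in the smaller class of Corollary 3.6.

## A Proofs

### A.1 Proof of Lemma 3.1

The non-descendants of $Y$ are functions of noises other than $\epsilon$, so they are jointly independent of $\epsilon$. This gives the first claim and, under Assumption 1, $\epsilon\perp\!\!\!\perp\mathcal U$.

For $S\in\mathcal R$, the variable $\Delta_S$ is then centered and independent of $\epsilon$. Jensen's inequality gives $K_S\ge K_{\mathrm{PA}(Y)}$, so $\mathrm{PA}(Y)\in\mathcal R_{\rm tail}$. Also $\mathbb E[r_S^2]=\mathbb E[\epsilon^2]+\mathbb E[\Delta_S^2]$. Thus $\mathrm{PA}(Y)$ minimizes the risk, and any other minimizer has $\Delta_S=0$ and contains $\mathrm{PA}(Y)$ by minimality. □

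### A.2 Proof of Lemma 3.2

Let $\xi$ collect the noises of all variables other than $Y$ and its children. Let $\mathbf C$ be the vector of children in topological order. Every non-target variable is a function of $(\xi,\mathbf C)$, and $F=f(\mathrm{PA}(Y))$ is a function of $\xi$. Each $Z_C$ depends only on $\xi$ and the children preceding $C$. The law of $(\xi,\mathbf C,\epsilon)$ is therefore
$$P(d\xi)\,\kappa(\mathbf c\mid\xi,F+e)\,d\mathbf c\,Q(de),\qquad \kappa(\mathbf c\mid\xi,y)=\prod_Ck_C\big(c_C\mid Z_C(\xi,\mathbf c),y\big).\tag{1}$$

We use the mean value inequality: for compact $K\subset\Omega$ and a compact neighborhood $K'\subset\Omega$ of $K$, every holomorphic $g$ satisfies
$$\sup_K|g|\le c_{K,K'}\int_{K'}|g|\,d\mathrm{Area}.\tag{2}$$
By (2) and Assumption 2, $\sup_{y\in K}|k_C(c\mid v,y)|$ is integrable in $c$. Hence $\int k_C(c\mid v,y)\,dc$ is holomorphic in $y$. It equals one on $\mathbb R$, and so on $\Omega$. Integrating in reverse topological order shows that $\int\kappa\,d\mathbf c=1$ on $\Omega$, and that $\int|\kappa|\,d\mathbf c$ is locally bounded in $y$, uniformly in $\xi$.

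Define the probability measure $P^0=P(d\xi)\,\kappa(\mathbf c\mid\xi,F)\,d\mathbf c$ and, $P^0$-almost surely,
$$\Lambda(z)=\kappa(\mathbf C\mid\xi,F+z)/\kappa(\mathbf C\mid\xi,F).$$
Each $\kappa(\mathbf c\mid\xi,\cdot)$ is identically zero or lies in $\mathcal H$. Consequently $\Lambda\in\mathcal H$, the law (1) has density $\Lambda(e)$ with respect to $P^0\otimes Q$, and $\mathbb E^0[\Lambda(z)\mid\xi]=1$. By (2),
$$\mathbb E^0\big[\mathbf 1\{|F|\le n\}\sup_K|\Lambda|\big]<\infty\quad\text{for all }n\text{ and all compact }K\subset\Omega .$$

Since $F$ is a function of $\mathcal U$, it follows that $\mathbb E^0[\sup_K|\Lambda|\mid\mathcal U]<\infty$ almost surely. Take a regular conditional distribution and exhaust $\Omega$ by countably many compact sets. Then $\ell_u(z)=\mathbb E^0[\Lambda(z)\mid\mathcal U=u]$ lies in $\mathcal H$ for almost every $u$.

The law of $(\mathcal U,\epsilon)$ is $\ell_u(e)P^0(du)Q(de)$. Thus $L_u=\ell_u/\int\ell_u\,dQ$ are the required weights, and the laws of $\mathcal U$ under $\mathbb P$ and $P^0$ are equivalent. Finally, for every $z\in\Omega$ and large $n$,
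$$\mathbb E^0[\mathbf 1\{|F|\le n\}\,\ell_{\mathcal U}(z)]=P^0(|F|\le n)>0 .$$
Hence $L_{\mathcal U}(z)\ne0$ with positive probability. □

### A.3 Proof of Lemma 3.3

Write $\mu^a(A)=\mu(A+a)$ for the translate of a measure, and $\mathbb D(z,r)$ for an open disc. Let $Q$ and $\tilde Q$ be the laws of $\epsilon$ and $\epsilon+\Delta(U)$. Computing the conditional law of $\epsilon$ in two ways gives, outside a null set of $u$ that we discard,
$$L_u\,Q=\tilde L_u\,\tilde Q^{\Delta(u)}.\tag{3}$$
Here $\tilde L_u\in\mathcal H$ is a translate of the weight of $\epsilon+\Delta(U)$. The ratio $\rho_u=L_u/\tilde L_u$ is meromorphic on $\Omega$ and is finite and positive on $\mathbb R$. Comparing (3) at two points $u,u'$ gives
$$Q^a=\frac{\rho_u}{\rho_{u'}(\cdot+a)}\,Q,\qquad a=\Delta(u)-\Delta(u').\tag{4}$$

*Step 1: uniformly bounded multipliers.* Let $z_0\in\Omega$ satisfy $\mathbb P(L_U(z_0)\tilde L_U(z_0)\neq0)>0$. We claim that there are a disc $B\subset\Omega$ centered at $z_0$ and $\eta>0$ with the following property. For each $a\in[0,\eta]$, some function $g_a$, meromorphic on $\Omega$ and finite and positive on $\mathbb R$, satisfies
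$$Q^a=g_aQ,\qquad |g_a-1|\le\tfrac12\ \text{ on }B.\tag{5}$$

The set of $u$ with $L_u(z_0)\tilde L_u(z_0)\ne0$ is covered by the countably many measurable sets
$$\{u:\ |\rho_u/c-1|\le\tfrac15\text{ on }\mathbb D(z_0,2r)\},$$
where $c\in\mathbb Q+i\mathbb Q$ is nonzero and $r>0$ is rational with $\mathbb D(z_0,2r)\subset\Omega$. One of these sets has positive probability. By Lusin's theorem, it contains a compact set $A$ of positive probability on which $\Delta$ is continuous. Since $\Delta(U)$ has a density, the compact set $\Delta(A)$ has positive Lebesgue measure.

By Steinhaus's theorem, $\Delta(A)-\Delta(A)$ contains an interval $[0,\eta]$ with $0<\eta<r$. Define $g_a$ by (4) with $u,u'\in A$. On $B=\mathbb D(z_0,r)$ we get $|g_a-1|\le(2/5)/(4/5)=1/2$, as claimed.

*Step 2: $Q$ has a positive real analytic density.* Step 1 applies at every real $z_0$. By (5), $Q$ is equivalent to its small translates, and hence to all translates. Since $\int Q(A+a)\,da$ is the Lebesgue measure of $A$, the law $Q$ has a density $q$ that is positive almost everywhere.

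The map $a\mapsto g_a|_B$ is continuous for locally uniform convergence. Indeed, let $a_n\to a$. By Montel's theorem, every subsequence of $(g_{a_n})$ has a further subsequence with a holomorphic limit $g$ on $B$. Continuity of translation in $L^1$ gives $gq=g_aq$ almost everywhere on $B\cap\mathbb R$, so $g=g_a$.

Thus $G=\int_0^\eta g_a\,da$ is holomorphic on $B$. It has no zeros, because $|G-\eta|\le\eta/2$. The function $J(x)=\int_0^\eta q(x+a)\,da$ is positive and absolutely continuous. Almost everywhere on $B\cap\mathbb R$,
$$J=Gq,\qquad J'=q(\cdot+\eta)-q=\frac{g_\eta-1}{G}\,J.\tag{6}$$
This linear differential equation has an analytic coefficient, so $J$ is analytic near $z_0$. Hence $J/G$ is a positive analytic version of $q$ there. These local versions agree on overlaps, and we use the resulting version of $q$ from now on.

*Step 3: $q$ is holomorphic on a strip.* For $x\in\mathbb R$, let $\beta(x)\in(0,b]$ be the supremum of the radii $r\le b$ for which $q$ extends meromorphically to $\mathbb D(x,r)$. We have $q(\cdot+a)=g_aq$ on $\mathbb R$, and both $g_a$ and $1/g_a$ are meromorphic on $\Omega$. Therefore $\beta(x+a)=\beta(x)$ for all $x$ and all $a\in[0,\eta]$, so $\beta$ is constant.

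The local extensions combine to a meromorphic function on $\Omega'=\{|\operatorname{Im}z|<\beta\}$. By (3) at a single $u$, the law $\tilde Q$ also has a density $\tilde q$ that is analytic on $\mathbb R$ and meromorphic on $\Omega'$. The identity theorem turns (3) into
$$L_u(z)\,q(z)=\tilde L_u(z)\,\tilde q(z+\Delta(u)),\qquad z\in\Omega'.$$

Suppose that $q$ has a pole $z_1\in\Omega'$. The poles of $\tilde q$ are countable and $\Delta(U)$ has no atoms, so the right side is almost surely finite at $z_1$. This forces $L_U(z_1)=0$ almost surely, contrary to the hypothesis. Hence $q$ is holomorphic on $\Omega'$.

*Step 4: the strip is all of $\Omega$.* Suppose that $\beta<b$. Each $L_u\tilde L_u$ has countably many zeros. By Fubini's theorem, Step 1 therefore applies at some $z_0=x_0+i\beta$. Take the corresponding $B$, $\eta$ and $g_a$, and shrink $B$ to have radius less than $\beta$.

On the half-disc $B^-=B\cap\Omega'$, the identity theorem gives $q(z+a)=g_a(z)q(z)$. The Montel argument of Step 2, now using this identity on $B^-$, shows that $a\mapsto g_a|_B$ is continuous. So $G=\int_0^\eta g_a\,da$ is again holomorphic and zero-free on $B$, and $J(z)=\int_0^\eta q(z+a)\,da$ satisfies (6) on $B^-$.

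It follows that $J$ is a constant multiple of $e^\Psi$ on $B^-$, where $\Psi$ is a primitive of $(g_\eta-1)/G$ on $B$. Hence $q=J/G$ extends holomorphically to $B$ and, by reflection, to the mirror image of $B$. These two discs and $\Omega'$ cover the closure of $\mathbb D(x_0,\beta)$. Thus $q$ extends to a larger disc about $x_0$, contradicting the definition of $\beta$. Therefore $\beta=b$ and $q\in\mathcal H$. □

### A.4 Proof of Lemma 3.4

The variable $\Delta_S$ is centered and not almost surely zero, so $A=\{\Delta_S>\gamma\}$ has positive probability for some $\gamma>0$. The representation (1) requires only that the densities $k_C$ exist. Put
$$\pi(e)=\iint\mathbf 1_A\,\kappa(\mathbf c\mid\xi,F+e)\,d\mathbf c\,P(d\xi),$$
which is a version of $\mathbb P(A\mid\epsilon=e)$.

Fix $\delta>0$. Since $\mathbb P(A)>0$, the points of $A$ at which $\kappa(\mathbf c\mid\xi,\cdot)\not\equiv0$ have positive $P(d\xi)\,d\mathbf c$-measure. At each of them, Assumption 3 gives $\inf_{e\ge-1}\exp(\delta e)\,\kappa(\mathbf c\mid\xi,F+e)>0$. Fatou's lemma along a minimizing sequence then yields
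$$c_\delta:=\inf_{e\ge-1}\exp(\delta e)\,\pi(e)>0 .$$

Let $M(t)=\mathbb E[\exp(t\epsilon)]\ge1$ and $Q_t(de)=\exp(te)\,Q(de)/M(t)$. For $t>0$ and $\lambda>0$,
$$Q_t((-\infty,-1))\le\exp(-t),\qquad Q_t((\lambda t,\infty))\le M(2t)\exp(-\lambda t^2).$$
Since $\log M(t)=O(t^2)$, some $\lambda$ that does not depend on $\delta$ gives $Q_t([-1,\lambda t])\ge1/2$ for all large $t$. For such $t$,
$$\mathbb E[\exp(tr_S)]\ge\exp(\gamma t)\,M(t)\int\pi\,dQ_t\ge\tfrac12c_\delta\,M(t)\exp\{(\gamma-\delta\lambda)t\}.$$
Choosing $\delta<\gamma/\lambda$ proves the lemma. □

### A.5 Proof of Theorem 3.7

Suppose that $Q$ has no density in $\mathcal H$. By Lemma 3.2, the parent sets of both SCMs belong to $\mathcal R_{\rm hol}$, which depends only on the observed law. By Theorem 3.5(i), this family has one element.

Conversely, let $Q$ have a density $q\in\mathcal H$. We use two classical results.

- If $p_1,p_2$ are holomorphic on $\Omega$ and have no common zero, then $B_1p_1+B_2p_2=1$ for some holomorphic $B_1,B_2$ [8, Theorem 15.15].
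- For continuous $g:\mathbb R\to\mathbb R$ and $\eta:\mathbb R\to(0,\infty)$, some entire $s$ satisfies $|s-g|<\eta$ on $\mathbb R$ [2].

When the data are real on $\mathbb R$, the solutions can be taken real on $\mathbb R$, by replacing each solution $s(z)$ with $\{s(z)+\overline{s(\bar z)}\}/2$.

Let $X\sim\mathrm{Unif}(0,1)$ and $Y:=X+\epsilon$. Then $Y$ has density $p(y)=\int_0^1q(y-x)\,dx$, and $p\in\mathcal H$. For $a\in(0,1/2)$, put
$$I_1=(0,\tfrac12),\qquad I_2=I_1+a,\qquad p_j(y)=\int_{I_j}q(y-x)\,dx .$$
The function $p_1$ has countably many zeros and $p_2=p_1(\cdot-a)$, so we can choose $a$ such that they have no common zero. Take $B_1,B_2$ as above and define
$$B(x,y)=\sum_{j=1}^2B_j(y)\mathbf 1_{I_j}(x),\qquad T(x,d,y)=B(x,y)+B(d,y)-p(y)B(x,y)B(d,y).$$
Then $\int_0^1q(y-d)B(d,y)\,dd=1$. The function $T$ is symmetric in $(x,d)$, and
$$\int_0^1q(y-d)\,T(x,d,y)\,dd=p(y)B(x,y)+1-p(y)B(x,y)=1 .$$

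It remains to make $T$ positive. Let $\tau$ be a continuous function on $\mathbb R$ with $|T(x,d,y)|\le\tau(y)$ for all $x,d$. Carleman's theorem gives an entire $s$, real on $\mathbb R$, with $|1-sp|<1/(1+p\tau)$ on $\mathbb R$. Set
$$w(x,d,y)=s(y)+\{1-s(y)p(y)\}\,T(x,d,y).$$
For real $y$, we have $pw=1-(1-sp)(1-pT)>0$ and $\int_0^1q(y-d)\,w(x,d,y)\,dd=1$.

Let $D$ be a child of $X$ and $Y$ with density
$$k_D(d\mid x,y)=q(y-d)\,w(x,d,y)\,\mathbf 1_{(0,1)}(d).$$
This is holomorphic in $y\in\Omega$ and locally bounded, uniformly in $(x,d)$. Hence Assumption 2 holds. The pair $(X,D)$ has a density, so $f(x)=x$ is non-flat and the SCM lies in $\mathcal M_b$.

The joint density is $q(y-x)\,q(y-d)\,w(x,d,y)$ on $(0,1)^2\times\mathbb R$, which is symmetric in $x$ and $d$. Exchanging the roles of $X$ and $D$ gives a second SCM in $\mathcal M_b$ with the same distribution and the same noise law, in which $\mathrm{PA}(Y)=\{D\}$. □

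### A.6 Proof of Proposition 3.8

Let $a>0$, let $X$ be standard Gaussian, and set $Y:=a\operatorname{sign}(X)+\epsilon$. Let $\epsilon$ have a density $q\propto\varphi\,\omega$, where $\omega$ is continuous, positive, even and $2a$-periodic. Then $q(y-a)/q(y+a)=e^{2ay}$, so the conditional density of $X$ given $Y=y$ is
$$k(x\mid y)=\frac{2\varphi(x)}{1+e^{-2ay\operatorname{sign}(x)}} .$$
Draw $D$ from $k(\cdot\mid Y)$. The law of $(X,D,Y)$ is symmetric in $X$ and $D$, so exchanging them gives a second SCM with a different parent of $Y$. The joint density is positive, so $\operatorname{sign}(X)$ is not a function of $D$ and minimality holds.

(i) Take $\omega\equiv1$ and $h(y)=\Phi^{-1}(1/(1+e^{-2ay}))$, where $\Phi$ is the standard Gaussian distribution function. We can generate $D$ through a hidden child $C:=h(Y)+N$ as $D:=\operatorname{sign}(C)\,|N'|$, with independent standard Gaussian $N,N'$. The function $h$ is odd, and for $y\ge0$,
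$$\tfrac12e^{-2ay}\le\frac1{1+e^{2ay}}=1-\Phi(h(y))\le\tfrac12e^{-h(y)^2/2}.$$
Hence $|h(y)|\le2\sqrt{a|y|}$. Choose $a=c^2/4$.

(ii) Take $a=\pi/(2b)$ and $\omega(e)=2+|\sin(\pi e/(2a))|$. Then $q$ has kinks, so $Q$ has no density in $\mathcal H$. The poles of $k(d\mid\cdot)$ have imaginary parts of absolute value at least $\pi/(2a)=b$. Hence $D$, as the only child of $Y$, satisfies Assumption 2. □
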